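# A Short Convergence Proof for Distributed Zeroth-order Weakly Convex Optimization with Orthogonal Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the convergence theorem of Wang, Fan, and Cheng for their distributed projected zeroth-order algorithm. The local objectives are Lipschitz, smooth, and weakly convex, and their average is bounded below on a closed convex feasible set. The network is uniformly jointly connected, with doubly stochastic matrices whose edge weights and self-weights are bounded away from zero. We treat averaging and projection as one proximal step and test it at one point shared by all agents. The resulting inequality has a dissipation term that absorbs all network errors, by a path argument. The proof needs no products of weight matrices, no consensus rate, and no Lipschitz estimate for the proximal mapping. For step sizes $\alpha_k=\Theta(1/\sqrt{k})$ and difference factors satisfying $h_k^2\le\alpha_k$, it gives the $\mathcal{O}(\ln T/\sqrt{T})$ rate for the smallest expected squared gradient of the Moreau envelope over $T$ iterations.**

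## I. Introduction

In many estimation and learning tasks, a network of agents must minimize an average of private costs over a common feasible set. The basic method lets each agent average its neighbors' variables, take a gradient step, and project. Its analysis usually has two parts, a rate at which the agents reach agreement and a descent inequality into which that rate is inserted.

For weakly convex costs, Davis and Drusvyatskiy [1] obtained the centralized descent inequality by testing the next iterate against the proximal point of the current one. Chen, Garcia, and Shahrampour [2] carried this argument to nonsmooth problems over time-varying networks, using separate proximal points for the agents. Yan et al. [3] built a Lyapunov function from the Moreau envelope for a gradient tracking method on a fixed graph.

When only function values are available, gradients can be replaced by finite differences along orthogonal random directions, as in Kozak et al. [4]. Wang, Fan, and Cheng [5] used this estimator in the distributed projected method. Their main result is [5, Theorem 2], with the rate in [5, Corollary 1]. Their proof follows [2], and these two are the closest earlier arguments we know. It compares $2N+1$ proximal points per iteration, where $N$ is the number of agents. It also uses the geometric mixing theorem of [6], a convolution estimate for the step sizes, and a consensus rate.

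This paper proves the same theorem without those tools. Its contributions are the following.

1) We reduce the analysis to one three-point inequality and one path inequality, each proved in a few lines. The network terms cancel when the two are combined. Table I lists what is removed.
2) We obtain an explicit finite-horizon bound for arbitrary positive step sizes, from which both the theorem and the rate of [5] follow. It holds for every envelope parameter $t<1/\tau$, where $\tau$ is the weak convexity modulus. It does not need the condition $\alpha_{k+1}/\alpha_k\to1$, which enters the proof in [5] through Lemma 4 of that paper.

The ingredients are classical, and the contribution is their combination. Besides the test point of [1] and the estimator bound of [4], we use the three-point inequality for proximal steps [7]. A reference point common to all agents is standard in the convex case [8], [9]. Zeng and Yin [10] also interpret a decentralized iteration as a proximal gradient step, for a penalized objective. Comparing the energy dissipated over a time window with the disagreement is the idea of [11] for pure averaging, and our path argument is of the type used in [12].

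Section II fixes the notation and the network model, and Section III states the problem. Section IV recalls the algorithm and proves the theorems, and Section V concludes. All lemmas are proved in the Appendix. The algorithm is unchanged, so we refer to [5] for simulations.

**TABLE I. Ingredients of the convergence proofs**

| Analysis | Oracle | Agent-wise proximal points | Lipschitz bound for the proximal mapping | Products of weight matrices | $\alpha_{k+1}/\alpha_k\to1$ | Range of $t$ |
|---|---|---|---|---|---|---|
| [2] | subgradients | used | used | used | used | $t<1/(2\tau)$ |
| [5] | function values | used | used | used | used | $t<1/(2\tau+2)$ |
| This paper | function values | no | no | no | no | $t<1/\tau$ |

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathrm{Proj}_{\mathcal X}$ for the projection onto $\mathcal X$, and $J$ for the $N\times N$ matrix with all entries $1/N$. Sums over agents run from $1$ to $N$, and a bar denotes the average over agents. For any $\mathbf z_1,\dots,\mathbf z_N,\mathbf y\in\mathbb R^m$,

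$$\frac1N\sum_i\|\mathbf z_i-\mathbf y\|^2=\|\bar{\mathbf z}-\mathbf y\|^2+\frac1N\sum_i\|\mathbf z_i-\bar{\mathbf z}\|^2.\tag{1}$$

### B. Graph theory

At time $k$, the agents communicate over an undirected graph $\mathcal G(k)$ on $\{1,\dots,N\}$. Its weight matrix $W(k)=[w_{ij}(k)]$ is deterministic and nonnegative, and $w_{ij}(k)=0$ for distinct nonadjacent $i,j$.

*Assumption 1:* Every $W(k)$ is doubly stochastic. There is $\eta>0$ such that $w_{ij}(k)\ge\eta$ whenever $i=j$ or $\{i,j\}$ is an edge of $\mathcal G(k)$. There is an integer $U\ge1$ such that the union of any $U$ consecutive graphs is connected.

## III. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^m$ be nonempty, closed, and convex. The agents solve

$$\min_{\mathbf x\in\mathcal X}\ f(\mathbf x):=\frac1N\sum_i f_i(\mathbf x).\tag{2}$$

*Assumption 2:* Each $f_i:\mathbb R^m\to\mathbb R$ is $L$-Lipschitz and has a $\lambda$-Lipschitz gradient.

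*Assumption 3:* Each $f_i+\frac\tau2\|\cdot\|^2$ is convex, where $\tau\ge0$, and $f^*:=\inf_{\mathcal X}f>-\infty$.

*Remark 1:* We have written out two conditions that [5] uses without listing them. The weight bound $\eta$ is a hypothesis of [6, Proposition 1], which is quoted as [5, Lemma 1]. Boundedness from below is invoked for [5, (18)].

Let $\vartheta$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere. Fix $t>0$ with $\mu:=1-t\tau>0$. The Moreau envelope is

$$\vartheta_t(\mathbf x)=\min_{\mathbf y\in\mathcal X}\Big\{f(\mathbf y)+\frac1{2t}\|\mathbf y-\mathbf x\|^2\Big\}.$$

The function in braces is strongly convex, so it has a unique minimizer $\hat{\mathbf x}\in\mathcal X$. It is standard that $\vartheta_t$ is continuously differentiable, with

$$\nabla\vartheta_t(\mathbf x)=(\mathbf x-\hat{\mathbf x})/t;\tag{3}$$

see [1, (1.3)]. This formula identifies the stationarity measure, and it is the only result we quote.

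*Lemma 1:* Under Assumptions 2 and 3, let $\mathbf x\in\mathcal X$ and $\mathbf u=\nabla\vartheta_t(\mathbf x)$. Then $\|\mathbf u\|\le L$ and $\langle\nabla f(\mathbf x),\mathbf u\rangle\ge\mu\|\mathbf u\|^2$.

## IV. Main Results

### A. Zeroth-order Algorithm

Fix initial points $\mathbf x_{i,0}\in\mathbb R^m$, step sizes $\alpha_k>0$, and difference factors $h_k>0$. The algorithm of [5] is

$$\begin{cases}
\mathbf v_{i,k}=\sum_j w_{ij}(k)\,\mathbf x_{j,k},\\[3pt]
\mathbf g_{i,k}=\sum_{r=1}^{l}\dfrac{f_i(\mathbf v_{i,k}+h_k\mathbf p^{(r)}_{i,k})-f_i(\mathbf v_{i,k})}{h_k}\,\mathbf p^{(r)}_{i,k},\\[6pt]
\mathbf x_{i,k+1}=\mathrm{Proj}_{\mathcal X}\{\mathbf v_{i,k}-\alpha_k\mathbf g_{i,k}\},
\end{cases}\tag{4}$$

where $\mathbf p^{(r)}_{i,k}$ is column $r$ of a random matrix $P_{i,k}\in\mathbb R^{m\times l}$. Let $\mathbb E_k$ denote expectation conditional on the matrices drawn before time $k$.

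*Assumption 4:* Almost surely, $P_{i,k}^\top P_{i,k}=\frac ml I_l$ and $\mathbb E_k\{P_{i,k}P_{i,k}^\top\}=I_m$.

The conditioning expresses that the directions are drawn afresh at each iteration, as is implicit in [5, (5)]. Set

$$\beta=\frac{\lambda m^{3/2}}{2l},\qquad B_k^2=\frac{2mL^2}{l}+2\beta^2h_k^2 .$$

*Lemma 2:* Under Assumptions 2 and 4, almost surely,

$$\|\mathbb E_k\mathbf g_{i,k}-\nabla f_i(\mathbf v_{i,k})\|\le\beta h_k,\qquad \mathbb E_k\|\mathbf g_{i,k}\|^2\le B_k^2,\qquad \|\mathbf g_{i,k}\|\le \frac{mL}{\sqrt l}.$$

In particular, each iterate is a bounded random vector, so all expectations below are finite. For $k\ge1$, the points $\mathbf x_{i,k}$ and $\bar{\mathbf x}_k$ lie in $\mathcal X$. Define

$$D_k(\mathbf y)=\frac1N\sum_i\|\mathbf x_{i,k}-\mathbf y\|^2,\qquad \delta_k^2=D_k(\bar{\mathbf x}_k),\qquad \gamma_k^2=\frac1N\sum_i\|\mathbf g_{i,k}\|^2.$$

We measure the distance between new and old iterates in two ways, along the links of the network and over all pairs:

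$$Q_k=\frac1N\sum_{i,j}w_{ij}(k)\|\mathbf x_{i,k+1}-\mathbf x_{j,k}\|^2,\qquad R_k=\frac1{N^2}\sum_{i,j}\|\mathbf x_{i,k+1}-\mathbf x_{j,k}\|^2.\tag{5}$$

By (1),

$$D_k(\mathbf y)=\|\bar{\mathbf x}_k-\mathbf y\|^2+\delta_k^2,\qquad R_k=D_{k+1}(\bar{\mathbf x}_k)+\delta_k^2.\tag{6}$$

The next lemma shows that an iteration dissipates $Q_k$ and makes an error controlled by $R_k$. The one after it shows that, summed over time, $Q_k$ controls $R_k$.

*Lemma 3:* If $W(k)$ is doubly stochastic, then for every $\mathbf y\in\mathcal X$,

$$D_{k+1}(\mathbf y)+Q_k\le D_k(\mathbf y)+2\alpha_k\langle\bar{\mathbf g}_k,\mathbf y-\bar{\mathbf x}_k\rangle+2\alpha_k\gamma_k\sqrt{R_k}.\tag{7}$$

*Lemma 4:* Under Assumption 1, for every $T\ge U$,

$$\sum_{k=1}^T R_k\le\kappa\sum_{k=1}^T Q_k,\qquad \kappa:=\frac{4N^2U^2}{\eta}.\tag{8}$$

Both inequalities hold along every sample path.

### B. Convergence Analysis

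Taking $\mathbf y=\bar{\mathbf x}_k$ in (7) gives the consensus statement [5, Theorem 1].

*Theorem 1:* Under Assumptions 1, 2, and 4, suppose $\sum_k\alpha_k^2<\infty$. Then $\sum_{k\ge1}\mathbb E\delta_k^2\le\sum_{k\ge1}\mathbb ER_k<\infty$, and for every $i$,

$$\lim_{k\to\infty}\big|\mathbb E\vartheta(\mathbf x_{i,k})-\mathbb E\vartheta(\bar{\mathbf x}_k)\big|=0.$$

*Proof.* For $k\ge1$, (6), (7), and Young's inequality give

$$\delta_{k+1}^2+Q_k\le\delta_k^2+\frac{R_k}{2\kappa}+2\kappa\alpha_k^2\gamma_k^2.$$

Summing up to $T\ge U$ and applying Lemmas 2 and 4, we get

$$\frac1{2\kappa}\sum_{k=1}^TR_k\le\delta_1^2+\frac{2\kappa m^2L^2}{l}\sum_{k=1}^T\alpha_k^2.\tag{9}$$

Taking expectations and using $\delta_k^2\le R_k$ proves the first claim. The second follows from $|\vartheta(\mathbf x_{i,k})-\vartheta(\bar{\mathbf x}_k)|\le L\sqrt N\delta_k$. □

We turn to the main theorem. For $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $h_k^2\le\alpha_k$, [5, Theorem 2] asserts that

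$$\inf_{k\ge1}\mathbb E\|\nabla\vartheta_t(\bar{\mathbf x}_k)\|^2\le\frac{2\Big[\mathbb E\bar\vartheta_{t,0}-\lim\limits_{k\to\infty}\mathbb E\bar\vartheta_{t,k}+\sum_{k\ge0}\big(H_k+\frac{G_k^2\alpha_k^2}{2t}\big)\Big]}{(1-2t\tau-2t)\sum_{k\ge0}\alpha_k},\tag{10}$$

where $t<1/(2\tau+2)$ is understood. Here $\bar\vartheta_{t,k}=\frac1N\sum_i\vartheta_t(\mathbf x_{i,k})$, and $G_k^2$ is an affine function of $h_k^2$. The term $H_k$ is a combination, with bounded nonnegative coefficients, of the quantities

$$\mathbb E\|\mathbf x_{i,k}-\mathbf x_{j,k}\|^2,\qquad \alpha_k\mathbb E\|\mathbf x_{i,k}-\bar{\mathbf x}_k\|,\qquad \alpha_k\mathbb E\|\mathbf x_{i,k}-\bar{\mathbf x}_k\|^2.$$

The denominator in (10) is infinite, so the content of (10) is that the bracket is finite and the infimum is zero. We prove this together with a finite-horizon bound, which has its own explicit constants. Our potential is

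$$V_k:=\min_{\mathbf y\in\mathcal X}\Big\{f(\mathbf y)+\frac{D_k(\mathbf y)}{2t}\Big\}=\vartheta_t(\bar{\mathbf x}_k)+\frac{\delta_k^2}{2t}\ \ge f^*,\tag{11}$$

where the second expression comes from (6).

*Theorem 2:* Let Assumptions 1–4 hold, and let $t>0$ satisfy $\mu=1-t\tau>0$.

1) For all positive sequences $\{\alpha_k\}$, $\{h_k\}$ and all $T\ge U$,

$$\sum_{k=1}^T\alpha_k\mathbb E\|\nabla\vartheta_t(\bar{\mathbf x}_k)\|^2\le\frac2\mu\Big[\mathbb EV_1-\mathbb EV_{T+1}+\sum_{k=1}^T\varepsilon_k\Big],\tag{12}$$

where

$$\varepsilon_k=\frac{\kappa(B_k+t\lambda L)^2\alpha_k^2}{2t}+\frac{\beta^2\alpha_kh_k^2}{2\mu}.$$

2) If $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $h_k^2\le\alpha_k$, then $\inf_{k\ge1}\mathbb E\|\nabla\vartheta_t(\bar{\mathbf x}_k)\|^2=0$ and the bracket in (10) is finite. In particular, (10) holds for $t<1/(2\tau+2)$.

*Proof.* 1) Let $k\ge1$ and $\mathbf u_k=\nabla\vartheta_t(\bar{\mathbf x}_k)$. By (3) and (6), the minimum defining $V_k$ is attained at $\mathbf y=\bar{\mathbf x}_k-t\mathbf u_k\in\mathcal X$. This point is also admissible in the minimum defining $V_{k+1}$, so (7) gives

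$$V_{k+1}+\frac{Q_k}{2t}\le V_k-\alpha_k\langle\bar{\mathbf g}_k,\mathbf u_k\rangle+\frac{\alpha_k}{t}\gamma_k\sqrt{R_k}.\tag{13}$$

Double stochasticity gives $\frac1N\sum_i\|\mathbf v_{i,k}-\bar{\mathbf x}_k\|\le\frac1N\sum_j\|\mathbf x_{j,k}-\bar{\mathbf x}_k\|\le\delta_k$. Hence $\|\mathbb E_k\bar{\mathbf g}_k-\nabla f(\bar{\mathbf x}_k)\|\le\beta h_k+\lambda\delta_k$, by Lemma 2 and smoothness. Since $\mathbf u_k$ is determined by the past, Lemma 1 and Young's inequality yield

$$\begin{aligned}\mathbb E_k\langle\bar{\mathbf g}_k,\mathbf u_k\rangle&\ge\mu\|\mathbf u_k\|^2-\beta h_k\|\mathbf u_k\|-\lambda L\delta_k\\&\ge\frac\mu2\|\mathbf u_k\|^2-\frac{\beta^2h_k^2}{2\mu}-\lambda L\delta_k.\end{aligned}\tag{14}$$

By the Cauchy–Schwarz inequality, Lemma 2, and (6), we have $\mathbb E\{\gamma_k\sqrt{R_k}\}\le B_k\sqrt{\mathbb ER_k}$ and $\mathbb E\delta_k\le\sqrt{\mathbb ER_k}$. Take expectations in (13), insert (14), and apply Young's inequality once more:

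$$\begin{aligned}\frac{\mu\alpha_k}2\mathbb E\|\mathbf u_k\|^2
&\le\mathbb EV_k-\mathbb EV_{k+1}-\frac{\mathbb EQ_k}{2t}+\frac{\alpha_k(B_k+t\lambda L)}t\sqrt{\mathbb ER_k}+\frac{\beta^2\alpha_kh_k^2}{2\mu}\\
&\le\mathbb EV_k-\mathbb EV_{k+1}+\varepsilon_k+\frac1{2t}\,\mathbb E\Big\{\frac{R_k}\kappa-Q_k\Big\}.\end{aligned}\tag{15}$$

Sum over $k=1,\dots,T$. By Lemma 4, the last terms have a nonpositive sum. This proves (12).

2) Now $B_k$ is bounded, so $\varepsilon_k=\mathcal O(\alpha_k^2)$. Since $V_{T+1}\ge f^*$, the right side of (12) is bounded above uniformly in $T$. As $\sum_k\alpha_k=\infty$, the infimum is zero.

It remains to check that the bracket in (10) is finite, which is the only place where Theorem 1 is used. The series converges because its terms are $\mathcal O(\mathbb E\delta_k^2+\alpha_k^2)$. By (15), the increments of $\mathbb EV_k$ are bounded above by the summable sequence $\varepsilon_k+\mathbb ER_k/(2t\kappa)$. Being bounded below, $\mathbb EV_k$ converges. Finally, $\vartheta_t$ is $L$-Lipschitz on $\mathcal X$ by Lemma 1, so $|\bar\vartheta_{t,k}-V_k|\le L\delta_k+\delta_k^2/(2t)$. Thus $\mathbb E\bar\vartheta_{t,k}$ has the same finite limit. □

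Part 1) does not require square-summable steps, so it also gives the rate in [5, Corollary 1]. We read the step-size condition there as $\alpha_k=\Theta(1/\sqrt k)$, since an upper bound alone would allow arbitrarily small steps.

*Corollary 1:* Under Assumptions 1–4, let $t>0$, $t\tau<1$, $\alpha_k=\Theta(1/\sqrt k)$, and $h_k^2\le\alpha_k$. Then

$$\min_{1\le k\le T}\mathbb E\|\nabla\vartheta_t(\bar{\mathbf x}_k)\|^2=\mathcal O\Big(\frac{\ln T}{\sqrt T}\Big).$$

*Proof.* In (12), we have $\varepsilon_k=\mathcal O(1/k)$, $V_{T+1}\ge f^*$, and $\sum_{k=1}^T\alpha_k=\Theta(\sqrt T)$. □

*Remark 2:* Connectivity and the bound $\eta$ enter only through (8). For doubly stochastic weights, either of the following conditions can replace them (see Appendix E). Neither variant is needed for the results above.

1) Suppose $\|W(k)\cdots W(r)-J\|\le c\rho^{k-r+1}$ for all $k\ge r$, with $c\ge1$ and $\rho\in(0,1)$. This is the conclusion of [5, Lemma 1]. Then (12) holds with $\kappa=1+2c^2/(1-\rho)^2$ and with $\mathbb E\delta_1^2/(2t)$ added to the bracket. This recovers the order $B_k^2\alpha_k^2/(1-\rho)^2$ of the network error in [5].
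2) Suppose $\|W(k)-J\|\le\rho<1$ for every $k$. Then (12) holds with $\kappa=1/(1-\rho)$, so the dependence on the inverse spectral gap is linear rather than quadratic.

## V. Conclusions

We have reproved the consensus theorem, the main convergence theorem, and the rate of [5] under the hypotheses used there. The simplification has two sources. Minimizing after averaging over the agents, as in (11), leaves a single proximal point. Keeping the dissipation $Q_k$ removes the need for a consensus rate. Smoothness is used in Lemma 2 and in (14), and we make no claim for nonsmooth objectives.

## Appendix

### A. Proof of Lemma 1

By (3), $\mathbf x-\hat{\mathbf x}=t\mathbf u$. The optimality condition for $\hat{\mathbf x}$, tested at $\mathbf x\in\mathcal X$, reads $\langle\nabla f(\hat{\mathbf x})-\mathbf u,t\mathbf u\rangle\ge0$. Hence

$$\|\mathbf u\|^2\le\langle\nabla f(\hat{\mathbf x}),\mathbf u\rangle\le L\|\mathbf u\|.$$

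The gradient of $f+\frac\tau2\|\cdot\|^2$ is monotone, so $\langle\nabla f(\mathbf x)-\nabla f(\hat{\mathbf x}),\mathbf u\rangle\ge-t\tau\|\mathbf u\|^2$. Both claims follow. □

### B. Proof of Lemma 2

Drop the indices and put $\mathbf a=\nabla f_i(\mathbf v_{i,k})$. The matrix $P$ multiplies norms by $\sqrt{m/l}$. Thus $\|P\mathbf z\|\le\sqrt m\max_r|z_r|$ for $\mathbf z\in\mathbb R^l$, and $\|\mathbf p^{(r)}\|^2=m/l$.

By smoothness, the $r$-th difference quotient in (4) is within $\lambda h_km/(2l)$ of $\langle\mathbf a,\mathbf p^{(r)}\rangle$, as in [4, Lemma 4.1]. Therefore $\|\mathbf g-PP^\top\mathbf a\|\le\beta h_k$. Assumption 4 gives $\mathbb E_kPP^\top\mathbf a=\mathbf a$ and $\mathbb E_k\|PP^\top\mathbf a\|^2=\frac ml\|\mathbf a\|^2\le\frac mlL^2$, and the first two bounds follow. The third holds because each difference quotient has absolute value at most $L\sqrt{m/l}$. □

### C. Proof of Lemma 3

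Fix $i$ and write $\mathbf z=\mathbf x_{i,k+1}$. Expanding the squares gives

$$\begin{aligned}\sum_jw_{ij}(k)\big(\|\mathbf z-\mathbf y\|^2+\|\mathbf z-\mathbf x_{j,k}\|^2-\|\mathbf x_{j,k}-\mathbf y\|^2\big)&=2\langle\mathbf v_{i,k}-\mathbf z,\mathbf y-\mathbf z\rangle\\&\le2\alpha_k\langle\mathbf g_{i,k},\mathbf y-\mathbf z\rangle,\end{aligned}$$

where the inequality is the optimality condition of the projection in (4). Average over $i$. By double stochasticity, the left side becomes $D_{k+1}(\mathbf y)+Q_k-D_k(\mathbf y)$. On the right, split $\mathbf y-\mathbf z=(\mathbf y-\bar{\mathbf x}_k)+(\bar{\mathbf x}_k-\mathbf z)$. The Cauchy–Schwarz inequality and (6) give

$$\frac1N\sum_i\langle\mathbf g_{i,k},\bar{\mathbf x}_k-\mathbf x_{i,k+1}\rangle\le\gamma_k\sqrt{D_{k+1}(\bar{\mathbf x}_k)}\le\gamma_k\sqrt{R_k},$$

which proves (7). □

### D. Proof of Lemma 4

Partition $\{1,\dots,T\}$ into intervals with between $U$ and $2U-1$ elements, and let $I=\{a,\dots,b\}$ be one of them. Form an undirected graph on the pairs $(i,k)$ with $a\le k\le b+1$, joining $(j,k)$ to $(i,k+1)$ whenever $k\in I$ and $w_{ij}(k)\ge\eta$. This graph has at most $2NU$ vertices. It is connected, because the self-weights link all copies of each agent and $\bigcup_{k\in I}\mathcal G(k)$ is connected.

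Place the vertex $(i,k)$ at the point $\mathbf x_{i,k}$. By (5), the squared lengths of all edges add up to at most $\frac N\eta\sum_{r\in I}Q_r$. Any two vertices are joined by a simple path with fewer than $2NU$ edges. By the Cauchy–Schwarz inequality, their squared distance is therefore at most

$$\frac{2N^2U}{\eta}\sum_{r\in I}Q_r.$$

For $k\in I$, the number $R_k$ is an average of such squared distances, so it obeys the same bound. Summing over the fewer than $2U$ indices $k\in I$, and then over the intervals, gives (8). □

### E. Proof of Remark 2

1) By Jensen's inequality, $\frac1N\sum_i\|\mathbf x_{i,k+1}-\mathbf v_{i,k}\|^2\le Q_k$. Hence $\|\bar{\mathbf x}_{k+1}-\bar{\mathbf x}_k\|^2\le Q_k$, and (6) gives $R_k\le\delta_k^2+\delta_{k+1}^2+Q_k$. Unrolling the averaging recursion, with $\mathbf x_{i,k+1}-\mathbf v_{i,k}$ as its input, gives

$$\delta_{k+1}\le c\rho^k\delta_1+c\sum_{r=1}^k\rho^{k-r}\sqrt{Q_r},\qquad k\ge0.$$

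By Young's convolution inequality, $\sum_{k=1}^{T+1}\delta_k^2\le\frac{c^2}{(1-\rho)^2}\big(\delta_1^2+\sum_{k=1}^TQ_k\big)$. Thus $\sum_{k=1}^TR_k\le\kappa\big(\delta_1^2+\sum_{k=1}^TQ_k\big)$ with the stated $\kappa$. Use this in place of (8) when summing (15).

2) The rows and columns of $W(k)-J$ sum to zero, so

$$R_k-Q_k=\frac2N\sum_{i,j}\Big(w_{ij}(k)-\frac1N\Big)\langle\mathbf x_{i,k+1}-\bar{\mathbf x}_{k+1},\mathbf x_{j,k}-\bar{\mathbf x}_k\rangle\le2\rho\,\delta_{k+1}\delta_k\le\rho R_k.$$

Hence (8) holds with $\kappa=1/(1-\rho)$. □
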